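# A Short Proof of the Stochastic Game Abstraction Bound by Reward Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sandholm and Singh proved that an equilibrium of an abstracted stochastic game, when played in the original game, has regret at most $2kf_{k,i}$. Here $k$ is the number of remaining steps and $f_{k,i}$ totals the reward and transition errors for Agent $i$. We give a short, self-contained proof. We adjust the rewards of the original game, and nothing else, so that the lifted equilibrium becomes an exact equilibrium. Checking this takes a one-line induction with no error terms. The adjustments add up to at most $f_{k,i}$ along any play, so the regret is at most $2f_{k,i}$. This is smaller than the original bound by a factor of $k$, and it is attained at every height.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

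**General Terms:** Economics, Theory

**Keywords:** Stochastic games, game abstraction, approximate equilibrium, reward correction

## 1. INTRODUCTION

A game that is too large to solve is commonly replaced by a smaller one in which similar states and similar actions are merged. An equilibrium of the small game is then *lifted* to the large one. Merging distorts rewards and transition probabilities, so one needs to know how much an agent can gain by deviating from the lifted strategies.

Sandholm and Singh [10] bounded this gain for finite-horizon general-sum stochastic games. Their proof has two stages. A first induction bounds, from both sides, the difference between the values of an abstract profile and of its lift. A second induction treats deviations. It builds an auxiliary abstract strategy from each deviation and reaches a contradiction by applying the first stage twice. The whole accumulated error is thereby charged again at every level.

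Related bounds go back to Whitt [14], and have since been proved for extensive-form games [5, 6] and zero-sum Markov games [3]. Subramanian, Sinha, and Mahajan [12] treat two discounted games on the same states and actions, and their bound already avoids the repeated charge. The shortest proofs we know for results of this kind follow one of two plans.

(i) Compare the value of the profile in the two games, compare the best-response value in the two games, and combine the results (e.g., [12] and [4, Proposition 1]).

(ii) Bound the value of deviating from above, and the value of conforming from below, against one approximate value function. This is done by backward induction [13, Lemma C.2] or by summing one-step inequalities along trajectories [11]. Xie and Jiang [16] give a single-agent version.

Both plans carry an error term across the horizon in two estimates.

In this paper we instead ask for which game the lifted profile is an *exact* equilibrium. It suffices to change the rewards of the original game, even when the abstraction has the wrong transition probabilities. The proof then has two independent parts, each built on one displayed line. The equilibrium argument involves no errors, and the error estimate involves no strategies. We use neither the evaluation lemma of [10] nor any result about Markov decision processes.

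Solving a Bellman equation for the reward is a known device. Gros and Zanon [2] use it to make a controller with a wrong model optimal. It also appears in offline reinforcement learning [15] and in inverse reinforcement learning with one or several agents [8, 1], and it is related to potential-based shaping [9, 7]. That an equilibrium of a nearby game is an approximate equilibrium is folklore. Our contribution is to reduce the abstraction theorem to these two ideas. The underlying algebra is related to that of plan (ii). The saving over that plan is that its two error estimates become the inequality and equality cases of one exact calculation.

Section 2 shows the idea on an example, and Section 3 gives the definitions. Section 4 constructs the corrected game, Section 5 deduces the regret bound, and Section 6 concludes.

## 2. EXAMPLE OF PAYING FOR A TRANSITION ERROR

EXAMPLE 1. *A single agent chooses between actions $+$ and $-$, both with reward $0$. They lead to a good state with probability $\frac12+t$ and $\frac12-t$, respectively, and otherwise to a bad state, where $0<t\le\frac12$. The good state pays $1$, the bad state pays $-1$, and the game ends. The abstraction merges the two actions into one whose outcome is a fair coin flip.*

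*Playing $-$ is a lift of the only abstract strategy. It earns $-2t$, whereas $+$ earns $2t$. Now keep the true transition probabilities, but charge the agent $2t$ for playing $+$ and pay her $2t$ for playing $-$. Both actions are then worth $0$, as the abstraction predicts, so the lift is exactly optimal. Its true regret, $4t$, is twice the size of the correction.*

## 3. FRAMEWORK

We use the model of [10]. The original game $M$ has $n$ agents and a finite state set $S$, divided into levels $S_1,S_2,\dots$. At a state $x\in S_k$, each Agent $i$ chooses from a finite set $A_i(x)$. The joint action $\mathbf a\in A(x)=\prod_i A_i(x)$ gives her reward $R_i(x,\mathbf a)$. If $k>1$, play moves to $y\in S_{k-1}$ with probability $T(x,\mathbf a,y)$. If $k=1$, the game ends, and all sums over successor states are empty. The abstract game $M'$ has the same form, and its components carry primes.

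A strategy assigns to each state a distribution over the agent's actions, and the agents randomize independently. The profile $\langle\pi_i,\sigma_{-i}\rangle$ is $\sigma$ with Agent $i$'s strategy replaced by $\pi_i$.

### 3.1 Abstraction maps and lifts

The games are linked by a level-preserving surjection $h:S\to S'$ and by surjections $g_{x,i}:A_i(x)\to A'_i(h(x))$. We write $g_x(\mathbf a)=(g_{x,i}(\mathbf a_i))_{i=1}^n$.

DEFINITION 1. *A profile $\sigma$ in $M$ is a lift of a profile $\sigma'$ in $M'$ if, for all $x$ and $i$, drawing $\mathbf a_i$ from $\sigma_i(\cdot|x)$ gives $g_{x,i}(\mathbf a_i)$ the distribution $\sigma'_i(\cdot|h(x))$.*

### 3.2 Values and equilibria

Let $V_i^\tau(x)$ be Agent $i$'s expected total reward in $M$ from $x$ under the profile $\tau$, so that

$$V_i^\tau(x)=\mathbb E_{\mathbf a\sim\tau(\cdot|x)}\Big[R_i(x,\mathbf a)+\sum_y T(x,\mathbf a,y)V_i^\tau(y)\Big].\tag{1}$$

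Values in $M'$ are denoted by $W$. A profile is a *subgame perfect Nash equilibrium* (SPNE) if no agent can raise her value at any state by changing her own strategy. From now on, $\sigma'$ is an arbitrary SPNE of $M'$ and $W_i=W_i^{\sigma'}$.

### 3.3 Reward and transition errors

Let $T^h(x,\mathbf a,y')=\sum_{y\in h^{-1}(y')}T(x,\mathbf a,y)$. The errors at level $k$ are

$$\epsilon^R_{k,i}=\max_{x\in S_k,\ \mathbf a\in A(x)}\big|R_i(x,\mathbf a)-R'_i(h(x),g_x(\mathbf a))\big|,$$

$$\epsilon^T_k=\sum_{y'\in S'_{k-1}}\ \max_{x\in S_k,\ \mathbf a\in A(x)}\big|T^h(x,\mathbf a,y')-T'(h(x),g_x(\mathbf a),y')\big|.$$

Put $\overline W_{k,i}=\max_{x'\in S'_k}|W_i(x')|$, with $\overline W_{0,i}=\epsilon^T_1=0$, and

$$f_{k,i}=\sum_{j=1}^k\big(\epsilon^R_{j,i}+\overline W_{j-1,i}\,\epsilon^T_j\big).\tag{2}$$

In [10], $\overline W$ is written without the absolute value. The proof there multiplies inequalities by abstract values, and so tacitly takes those values to be nonnegative. In that case the two definitions agree.

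For values of arbitrary sign, the theorem is false without the absolute value. If the final payoffs in Example 1 are lowered to $0$ and $-2$, the regret is still $4t$, but the signed maximum gives a bound of $0$. With the definition above, no sign assumption is needed.

## 4. LIFTED EQUILIBRIA ARE EXACT ONCE THE REWARDS ARE CORRECTED

In $M'$, the value to Agent $i$ of the joint action $\mathbf a'$ at $x'$, followed by $\sigma'$, is

$$Q_i(x',\mathbf a')=R'_i(x',\mathbf a')+\sum_{y'}T'(x',\mathbf a',y')W_i(y').$$

We choose the rewards that reproduce these numbers under the true transitions. The *corrected game* $\widetilde M$ has the states, actions, and transitions of $M$, and the rewards

$$\widetilde R_i(x,\mathbf a)=Q_i(h(x),g_x(\mathbf a))-\sum_yT(x,\mathbf a,y)W_i(h(y)).\tag{3}$$

Its values are denoted by $\widetilde V$.

PROPOSITION 1. *Every lift $\sigma$ of $\sigma'$ is an SPNE of $\widetilde M$.*

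PROOF. Let $\tau=\langle\pi_i,\sigma_{-i}\rangle$. It suffices to show that $\widetilde V_i^\tau(x)\le W_i(h(x))$, with equality if $\tau=\sigma$. We use induction on the level of $x$. For $\mathbf a\sim\tau(\cdot|x)$,

$$\widetilde V_i^\tau(x)\le\mathbb E\Big[\widetilde R_i(x,\mathbf a)+\sum_yT(x,\mathbf a,y)W_i(h(y))\Big]=\mathbb E\big[Q_i(h(x),g_x(\mathbf a))\big]\le W_i(h(x)).\tag{4}$$

The first step is (1) for $\widetilde M$ together with the induction hypothesis. At level 1 the sum is empty and no hypothesis is needed. The second step is (3).

For the third step, the components of $g_x(\mathbf a)$ are independent, and those of the other agents follow $\sigma'$ by Definition 1. The expectation is therefore Agent $i$'s value at $h(x)$ in $M'$ when she alone changes her mixed action, at that state only. This cannot exceed $W_i(h(x))$, because $\sigma'$ is an SPNE.

If $\tau=\sigma$, her abstract mixed action is unchanged, so the third step is an equality. So is the first, by the induction hypothesis. □

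## 5. THE CORRECTION IS SMALL, SO THE REGRET IS SMALL

THEOREM 1. *Let $\sigma$ be any lift of any SPNE $\sigma'$ of $M'$. For every Agent $i$, every state $s\in S_k$, and every strategy $\pi_i$ in $M$,*

$$V_i^{\langle\pi_i,\sigma_{-i}\rangle}(s)\le V_i^\sigma(s)+2f_{k,i}.$$

PROOF. Let $x\in S_j$ and $\mathbf a\in A(x)$, and write $x'=h(x)$ and $\mathbf a'=g_x(\mathbf a)$. Grouping the states $y$ in (3) by their images under $h$ gives

$$\widetilde R_i(x,\mathbf a)=R'_i(x',\mathbf a')+\sum_{y'}\big[T'(x',\mathbf a',y')-T^h(x,\mathbf a,y')\big]W_i(y').\tag{5}$$

Hence $|\widetilde R_i(x,\mathbf a)-R_i(x,\mathbf a)|\le\epsilon^R_{j,i}+\overline W_{j-1,i}\,\epsilon^T_j$.

A play from $s$ visits each of the levels $k,\dots,1$ once, so its total rewards in $M$ and $\widetilde M$ differ by at most $f_{k,i}$. The two games have the same transitions, so any profile generates the same distribution over plays in both. By Proposition 1,

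$$V_i^{\langle\pi_i,\sigma_{-i}\rangle}(s)\le\widetilde V_i^{\langle\pi_i,\sigma_{-i}\rangle}(s)+f_{k,i}\le\widetilde V_i^\sigma(s)+f_{k,i}\le V_i^\sigma(s)+2f_{k,i}.\qquad\square$$

Since $2f_{k,i}\le 2kf_{k,i}$, this proves Theorem 1 of [10]. The two subsections below are supplements and are not needed for that result.

### 5.1 Tightness of the bound

PROPOSITION 2. *For every $k$, equality can hold in Theorem 1 with any prescribed values $\epsilon^R_{j,i}=r_j\ge0$ for $1\le j\le k$, $\epsilon^T_j=t_j\in[0,1]$ for $2\le j\le k$, and $\overline W_{j,i}=c_j\ge0$ for $1\le j<k$.*

PROOF. Take one agent with actions $a\in\{-1,1\}$. Level $k$ has one state, labeled $z=0$, and each lower level has two states, labeled $z=\pm1$. Set $c_k=0$. At level $j$ the reward is $c_jz+r_ja$. If $j>1$, the next label is $1$ with probability $(1+t_ja)/2$.

The abstraction keeps the states and merges the actions. It pays $c_jz$ and draws the next label uniformly. The abstract value of a state is then $c_jz$, and all three parameters are as prescribed.

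Always playing $a$ earns

$$a\Big(\sum_{j\le k}r_j+\sum_{j<k}c_jt_{j+1}\Big)=af_{k,i}.$$

Always playing $-1$ is a lift of the only abstract strategy, and switching to always playing $1$ gains $2f_{k,i}$. □

### 5.2 Extension to discounted games

The same proof applies, without truncating the horizon, to finite games with discount factor $0\le\gamma<1$ and stationary strategies. Define $\epsilon^R_i$, $\epsilon^T$, and $\overline W_i$ as before, but over all states. Put a factor $\gamma$ before the successor sums in (1), in $Q_i$, and in (3).

Only the proof of Proposition 1 needs a change, since states can now recur. Its last step, $\mathbb E[Q_i]\le W_i(h(x))$, still holds: by subgame perfection, deviating for one period and then returning to $\sigma'$ is unprofitable. It is still an equality when $\tau=\sigma$. So for $D=\widetilde V_i^\tau-W_i\circ h$, equations (1) and (3) give

$$D(x)\le\gamma\,\mathbb E_{\mathbf a\sim\tau(\cdot|x)}\sum_yT(x,\mathbf a,y)D(y),$$

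with equality if $\tau=\sigma$. Thus $\max D\le\gamma\max D$, so $D\le0$. If $\tau=\sigma$, then $\max|D|\le\gamma\max|D|$, so $D=0$.

The discounted form of (5) bounds each correction by $\epsilon^R_i+\gamma\overline W_i\epsilon^T$. The regret is therefore at most

$$\frac{2\,(\epsilon^R_i+\gamma\overline W_i\,\epsilon^T)}{1-\gamma}.$$

Bounds of this type are known [14, 12].

## 6. CONCLUSIONS AND FUTURE RESEARCH

An equilibrium lifted from a lossy abstraction is an exact equilibrium of the original game with slightly different rewards. A single corrected game serves all agents and all lifts of that equilibrium. The theorem of Sandholm and Singh follows by adding up the corrections along a play, and the resulting bound is tight.

The proof uses the error measures only to bound the explicit quantities $\widetilde R_i-R_i$. At each level these depend only on the abstraction and on the abstract values one level down. It would be interesting to know whether a bottom-up algorithm that controls them directly finds substantially smaller abstractions than one that controls reward and transition errors separately.
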